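# Optimal Acceleration of Distributed Primal-Dual Dynamics using Bounded Time-Varying Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive synchronization speeds up distributed primal-dual dynamics by enlarging the coupling weights. This paper determines what can be gained by varying symmetric nonnegative weights within a fixed budget. Consider smooth, strongly convex consensus problems whose local Hessians at the optimum are multiples of the identity, as they always are for a scalar decision variable. When the primal variables respond instantaneously, the best exponential rate at the saddle point is found exactly on every connected graph with $n$ vertices. It is the largest mean, within the budget, of the $k$ lowest nontrivial eigenvalues of the curvature-scaled Laplacian. Here $k=1$ for paths, $k=2$ for cycles, $k=n-2$ for the other bipartite graphs, and $k=n-1$ otherwise. For any primal time constant, periodic on-off switching of unit links gives a rate independent of the size and topology of the network, provided some vertex has degree at least three. These schedules are designed centrally from the graph and the Hessians, and no bound on their period is given.

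The price of robustness is also found. Suppose the primal response is instantaneous and a rate must hold, uniformly in the dimension, for all curvatures in $[\mu,\kappa]$. Then no adaptive law beats the best constant weights by more than the complete elliptic integral $K(\mu/\kappa)$, and no smaller factor is valid for all graphs.

## 1 Introduction

In consensus-based distributed optimization, agents minimize a sum of private costs by exchanging estimates along the edges of a graph. Primal-dual dynamics do this with one local gradient and one integrator per agent, and their convergence is well understood [2]. Their speed is limited by the algebraic connectivity $\lambda_2$, which is small on many large networks.

Bansode, Kosaraju, Wagh, Pasumarthy and Singh [1] proposed to lift this limit by adapting each coupling weight to the synchronization error on its edge. They argued that this accelerates the dynamics at some cost in robustness, and left open whether the cost can be avoided. Their weights only grow, however. The speed-up is attributed to the resulting growth of $\lambda_2$, which large constant weights provide as well.

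Two questions therefore remain. If the weights are confined to a fixed budget, how much faster can the dynamics be made by varying them? How much of that gain survives when the costs are uncertain? This paper gives a sharp answer to each.

### 1.1 Relevant literature and contributions

The best constant weights maximize $\lambda_2$ over the budget. This is the fastest mixing Markov process problem [3].

Less is known for time-varying weights. Ron, Margaliot and Branicky [4] ask for the fastest switching law between consensus protocols. They derive a maximum principle, solve the case of two agents, and describe optimal controls for three agents and two protocols. Masuda [5] shows that a suitable order of link activations can outperform the aggregated network. Zhang and Strogatz [6] design temporal oscillator networks that beat all static ones under a budget. Their analysis uses commuting Laplacians, and they ask what noncommuting ones can do and which temporal networks are optimal. Theorem 2.6 below gives the optimal asymptotic rate for symmetric linear diffusion on every graph. Finite-time consensus [7] is a different mechanism, since it needs singular update matrices, which a flow with bounded weights cannot produce.

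Rotations can make all modes of a linear system decay at their mean rate [8]. Here no rotation is available as an input, because every Laplacian is symmetric. The modes are exchanged instead by an argument adapted from the theory of matrix semigroups of San Martin and Tonelli [9]. The matching bound combines positivity of compound matrices [10] with a matrix version of the averaging inequality of Hutson, Shen and Vickers [11]. The robustness bound uses complex interpolation in the spirit of [12]. Its sharpness rests on the classical counter-current heat exchanger.

The contributions are as follows. Items 1 and 2 assume that the local Hessians at the optimum are multiples of the identity.

1. For instantaneous primal response, the optimal rate at the saddle point is found on every connected graph. For unit curvatures it is found for every primal time constant (Theorem 2.6).
2. For every primal time constant, periodic $0/1$ weights achieve a rate independent of the graph, if the graph has a vertex of degree at least three. In dimension at least two, matrix-valued weights remove the conditions on the graph and the Hessians (Theorem 2.7).
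3. For instantaneous primal response and guarantees uniform in curvature and dimension, the largest possible speed-up over all graphs is exactly $K(\mu/\kappa)$. The upper bound extends to small positive time constants (Theorems 2.8 and 2.9).
4. For instantaneous primal response and dimension at least $n-1$, no law improves on the best constant weights in $L_2$-gain (Proposition 2.10).

### 1.2 Notations and Preliminaries

The graph $\mathcal G=(\mathcal N,\mathcal E)$ is simple, undirected and connected, with $n\ge2$ vertices. An edge $e=\{i,q\}$ has an incidence vector $b_e$, with entries $1$ and $-1$ at its two ends. Weights $a\in\mathbb R_{\ge0}^{\mathcal E}$ give the Laplacian $L(a)=\sum_e a_eb_eb_e^T$. Real eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. Five standard facts are used.

**(F1) Compound matrices [10].** Let $\wedge^pA$ be the matrix of $p\times p$ minors of $A$. It is multiplicative in $A$, and its norm is the product of the $p$ largest singular values of $A$. If $\dot\Psi=-A\Psi$, then $\wedge^p\Psi$ is the transition matrix of $\dot y=-A^{[p]}y$. The matrix $A^{[p]}$ is linear in $A$, and its eigenvalues are the sums of $p$ eigenvalues of $A$. An off-diagonal entry $(I,J)$ vanishes unless $I\setminus J=\{i\}$ and $J\setminus I=\{q\}$. It then equals $(-1)^mA_{iq}$, where $m$ counts the elements of $I\cap J$ between $i$ and $q$.

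**(F2) Accessibility [13].** Suppose a family of matrices generates the Lie algebra of all $d\times d$ matrices. Then for each $\theta>0$, the finite products $\prod_j e^{t_jM_j}$, with $M_j$ in the family, $t_j\ge0$ and $\sum t_j\le\theta$, form a set with nonempty interior.

**(F3) Bruhat decomposition.** Every invertible matrix is $g=g_-wg_+$, with $g_-$ lower unitriangular, $g_+$ upper unitriangular and $w$ monomial. The leading principal minors of $g$ and $w$ agree.

**(F4) Harmonic measure [14].** For $0<\chi<1$ put $\Sigma=[1,1/\chi]$ and
$$K(\chi)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-\chi^2t^2)}}.$$
Let $\omega$ be the bounded harmonic function on $\{\operatorname{Re}s>0\}\setminus\Sigma$ with boundary values $1$ on $\Sigma$ and $0$ on the imaginary axis. The integral above, with upper limit $s$, maps the first quadrant onto a rectangle, and its real part is $K(\chi)\omega(s)$. Hence $\omega(s)=s/K(\chi)+o(s)$ as $s\downarrow0$. There is a finite positive measure $\nu$ on $\Sigma$ with
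$$\omega(s)=\int\log\Big|\frac{s+t}{s-t}\Big|\,d\nu(t),$$
including at points of $\Sigma$. A holomorphic matrix function $G$ with $\|G\|\le1$ on the right half-plane satisfies $\|G(s)\|\le(\max_\Sigma\|G\|)^{\omega(s)}$.

**(F5) Chebyshev interpolation [15].** For such $G$ and the $N$ Chebyshev nodes $s_j$ of $\Sigma$,
$$\max_\Sigma\|G\|\le C_1\big(N\max_j\|G(s_j)\|+\vartheta^N\big),$$
where $C_1$ and $\vartheta<1$ depend only on $\chi$.

Sections 2.1–2.3 set up the dynamics. Section 2.4 bounds the rate, Section 2.5 constructs the schedules, and Section 2.6 combines the two. Section 2.7 treats robustness. Section 3 gives examples and Section 4 concludes.

## 2 Problem Formulation and main results

### 2.1 Distributed Optimization

The problem is
$$\min_{x\in\mathbb R^{ln}} f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to }x_i=x_q\ \text{ for all }\{i,q\}\in\mathcal E.\tag{1}$$
The local inequality constraints of [1] are not considered.

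**Assumption 1.** Each $f_i$ is $C^2$, and $\mu I\preceq\nabla^2f_i\preceq\kappa I$ with $\mu>0$.

This is assumed throughout. Let $x^*$ solve (1), and put $v^*=-\nabla f(x^*)$ and $H=\nabla^2f(x^*)=\operatorname{diag}(H_i)$.

**Assumption 2.** $H_i=h_iI_l$ for each $i$.

Assumption 2 is automatic when $l=1$.

### 2.2 Primal-dual dynamics with a coupling budget

A *budget* is a compact convex set $\mathcal A\subset\mathbb R_{\ge0}^{\mathcal E}$ containing $[0,c]^{\mathcal E}$ for some $c>0$. Bounds on each weight, on each weighted degree, or on the total weight are examples. A *schedule* is a measurable map $a:[0,\infty)\to\mathcal A$. With $L=L(a(t))\otimes I_l$ and a primal time constant $\varepsilon\ge0$, the dynamics is
$$\varepsilon\dot x=-\nabla f(x)-v-\varepsilon Lx,\qquad \dot v=Lx,\qquad \textstyle\sum_iv_i=0.\tag{2}$$

For $\varepsilon>0$ this is the algorithm of [2]. For $\varepsilon=1$ it differs from [1] in that the multiplier enters the primal equation as $v$ instead of $Lv$. This keeps the saddle point $(x^*,v^*)$ fixed while the weights move. For $\varepsilon=0$ the primal variable minimizes the Lagrangian at each instant, and (2) is dual ascent.

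In deviation variables, the linearization at the saddle point is
$$\varepsilon\dot x=-Hx-v-\varepsilon Lx,\qquad\dot v=Lx.\tag{3}$$
Write it as $\dot\xi=M(a)\xi$, where $\xi=(x,v)$ if $\varepsilon>0$ and $\xi=v$ if $\varepsilon=0$. Let $\Phi(t)$ be its transition matrix. For $\varepsilon=0$ and $H=I$, (3) is the consensus protocol $\dot x=-Lx$.

**Definition 2.1.** The *rate* of a schedule is $-\limsup_{t\to\infty}t^{-1}\log\|\Phi(t)\|$. Its supremum over all schedules is $\rho_\varepsilon$.

**Remark 1.** Suppose a periodic schedule has rate above $\rho>0$. Linearizing the period map shows that the saddle point of (2) is locally exponentially stable with exponent $\rho$. For quadratic costs the stability is global. In general, Proposition 2.1 shows that an initial phase with constant weights brings any given trajectory into the basin.

Under Assumption 2, (3) consists of $l$ identical scalar systems, so we take $l=1$ whenever that assumption is in force. Define
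$$k=\begin{cases}1&\text{if $\mathcal G$ is a path},\\ 2&\text{if $\mathcal G$ is a cycle},\\ n-2&\text{if $\mathcal G$ is any other bipartite graph},\\ n-1&\text{otherwise},\end{cases}\qquad \rho^*=\max_{a\in\mathcal A}\frac1k\sum_{j=2}^{k+1}\lambda_j\big(H^{-1}L(a)\big).\tag{4}$$
The objective in (4) is concave in $a$. Throughout, $\mu/0=\infty$.

### 2.3 Passivity based stability analysis for constant weights

Give $X=\{x:\sum_iH_ix_i=0\}$ the inner product $\langle x,y\rangle_H=x^THy$. For $x\in X$, let $Ex$ be the state with primal part $x$ and $v=-Hx$. Put $E'\xi=-H^{-1}v$, so that $E'E$ is the identity on $X$.

**Proposition 2.1.** *Let the weights be constant, and let $\Pi$ be the orthogonal projector of $X$ onto $X\cap\ker L$. Then $e^{tM(a)}\to E\Pi E'$ as $t\to\infty$. If all weights are positive, every solution of (2) converges to $(x^*,v^*)$.*

*Proof.* The state $E\Pi E'\xi(0)$ is an equilibrium of (3). Let $\tilde x,\tilde v$ be the deviations from it. By construction $\tilde v(0)$ is orthogonal to $\ker L$, so $\tilde v$ stays in the range of $L$. The storage function
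$$V=\tfrac\varepsilon2\|\tilde x\|^2+\tfrac12\tilde v^TL^+\tilde v$$
satisfies $\dot V=-\tilde x^T(H+\varepsilon L)\tilde x$, because the supplies $\pm\tilde v^T\tilde x$ of the two subsystems cancel. LaSalle's principle gives convergence. For (2), the same function centred at $(x^*,v^*)$ satisfies $\dot V\le-\mu\|\tilde x\|^2$, and the same conclusion follows. ∎

For $F\subseteq\mathcal E$, let $\Pi_F$ be the projector obtained with weight $c$ on $F$ and zero elsewhere.

### 2.4 A limit on the rate of every schedule

**Proposition 2.2.** *Let Assumption 2 hold and $\varepsilon=0$. For every schedule and every $T$, the transition map of $x$ on $X$ satisfies*
$$\|\Phi(T)\|_H\ge\exp\Big(-\frac1k\sum_{j=2}^{k+1}\lambda_j\Big(H^{-1}\!\int_0^T\!L\,dt\Big)\Big)\ge e^{-\rho^*T}.$$

*Proof.* Put $A=H^{-1/2}LH^{-1/2}$ and $p=k+1$. Let $\Psi$ be the transition matrix of $-A(t)$ on $\mathbb R^n$. It fixes $H^{1/2}\mathbf 1$, and on the orthogonal complement it is a contraction of norm $\|\Phi\|_H$. Hence $\|\wedge^p\Psi\|\le\|\Phi\|_H^k$.

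After a fixed change of signs of the basis vectors, the symmetric matrix $B(t)=-A(t)^{[p]}$ has nonnegative off-diagonal entries. By (F1), this is checked as follows.

- On a path numbered in order, $m=0$ for every edge.
- On a cycle numbered in order, $m=0$ except for the edge $\{1,n\}$, where $m=p-1=2$.
- On any other bipartite graph, $p=n-1$ and $m=|i-q|-1$. Multiply the basis vector that omits $i$ by $(-1)^i\varsigma_i$, where $\varsigma_i=\pm1$ indicates the side of $i$. The sign of an edge becomes $(-1)^{m+i+q}\varsigma_i\varsigma_q=1$.
- In the remaining case $p=n$, and $B$ is a scalar.

By the Perron–Frobenius theorem, $\int_0^TB\,dt$ has a unit eigenvector $\psi\ge0$ for its largest eigenvalue. Solve $\dot y=By$ with $y(0)=\psi$. Then $y\ge0$, and $y_I>0$ whenever $\psi_I>0$. Summing over those $I$,
$$\frac d{dt}\sum_I\psi_I^2\log\frac{y_I}{\psi_I}=\sum_{I,J}B_{IJ}\psi_I^2\frac{y_J}{y_I}\ge\psi^TB\psi .$$
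Here the terms with $\psi_J=0$ were dropped, and the others were paired using $\psi_I^2y_J/y_I+\psi_J^2y_I/y_J\ge2\psi_I\psi_J$. Integration and Jensen's inequality give
$$\log\psi^Ty(T)\ge\psi^T\Big(\int_0^TB\,dt\Big)\psi=-\sum_{j=1}^{p}\lambda_j\Big(\int_0^TA\,dt\Big).$$
Since $\lambda_1=0$ and $\psi^Ty(T)\le\|\wedge^p\Psi(T)\|$, the first inequality follows. The second holds because $T^{-1}\int_0^Ta\,dt\in\mathcal A$. ∎

**Remark 2.** The bound holds along every weight trajectory. It therefore also binds state-feedback laws for (3) whenever the initial errors of the $l$ coordinates span $X$. For bipartite graphs, the obstruction is the parity invariant of the 15-puzzle [16].

### 2.5 Exchanging slow and fast modes

Let Assumption 2 hold and let $\varepsilon\ge0$ be arbitrary. The aim is to permute the $k$ slowest modes in finite time, so that they take turns at each decay rate.

Write $M(a)=M(0)+\sum_ea_eP_e$. Each $P_e$ has rank one, and
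$$\operatorname{tr}P_e=-b_e^T\Gamma b_e,\qquad\operatorname{tr}(P_eP_{e'})=(b_e^T\Gamma b_{e'})^2,\tag{5}$$
where $\Gamma=I$ if $\varepsilon>0$ and $\Gamma=H^{-1}$ if $\varepsilon=0$.

**Proposition 2.3.** *The matrices $M(a)$ have a common block triangular form in which exactly one diagonal block, the active block, depends on $a$. The active blocks of $M(0)$ and the $P_e$ generate the full matrix Lie algebra. The other diagonal blocks have real eigenvalues at most $-\mu/\varepsilon$, and are absent if $\varepsilon=0$.*

*Proof.* Choose a common block triangular form with irreducible diagonal blocks. A rank-one matrix with nonzero trace has exactly one nonzero diagonal block. For adjacent edges $\operatorname{tr}(P_eP_{e'})\ne0$, so their blocks are in the same position. By connectivity this position is the same for all edges.

The other blocks do not depend on $a$. Their eigenvalues are eigenvalues of $M(0)$, and also of $M(c\mathbf 1)$, which is Hurwitz by Proposition 2.1. The only nonzero eigenvalues of $M(0)$ are those of $-H/\varepsilon$ when $\varepsilon>0$. This proves the last assertion.

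Let $\mathfrak g$ be the Lie algebra generated on the active block. It acts irreducibly and contains some $P=uw^T$ with $w^Tu=1$. Split the space as $\mathbb Ru\oplus\ker w^T$. The map $[P,\cdot\,]$ has eigenvalue $0$ on block diagonal matrices and eigenvalues $\pm1$ on the two off-diagonal blocks. So $\mathfrak g$ contains these three parts of each of its elements.

Put $Z=\{z\in\ker w^T:zw^T\in\mathfrak g\}$. If $\operatorname{diag}(\beta,B)\in\mathfrak g$, its bracket with $zw^T$ is $(Bz-\beta z)w^T$, so $BZ\subseteq Z$. Thus $\mathbb Ru\oplus Z$ is invariant under $\mathfrak g$, and irreducibility gives $Z=\ker w^T$. The transposed argument shows that $uy^T\in\mathfrak g$ whenever $y^Tu=0$. The brackets $[zw^T,uy^T]=zy^T-(y^Tz)P$ supply all remaining matrices. ∎

Call a matrix an *$r$-reversal* if it has rank $r$ and has $r$ nonzero eigenvalues, counted with multiplicity, whose product is negative. The next proposition is the point at which the type of the graph enters the construction.

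**Proposition 2.4.** *For each $1\le r<k$, some product of projectors $\Pi_F$ is an $r$-reversal.*

*Proof.* Suppose first that $\mathcal G$ has a vertex of degree at least three and $r\le n-3$. Starting from three edges at that vertex, grow a subtree with vertex set $C$ of size $n+1-r$. It has at least three leaves $c_1,c_2,c_3$. If instead $\mathcal G$ is a cycle and $r=1$, take $C=\mathcal N$ and any three vertices.

In both cases each $C\setminus\{c_j\}$ is connected. Let $\Pi_j$ be the projector $\Pi_F$ onto the vectors of $X$ that are constant on this set. Its range is the orthogonal sum $W\oplus\mathbb Rw_j$. Here $W$ consists of the vectors of $X$ that are constant on $C$, so $\dim W=r-1$, and
$$w_j=\frac{\mathbf 1_{\{c_j\}}}{h_{c_j}}-\frac{\mathbf 1_C}{h(C)},\qquad h(C)=\sum_{i\in C}h_i .$$
For $i\ne j$ one has $\langle w_i,w_j\rangle_H=-1/h(C)$. The product $\Pi_1\Pi_2\Pi_3$ is the identity on $W$. On $W^\perp$ it has rank one, and its trace is a positive multiple of
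$$\langle w_1,w_2\rangle_H\langle w_2,w_3\rangle_H\langle w_3,w_1\rangle_H<0.$$
It is therefore an $r$-reversal.

The only remaining case is $r=n-2$ on a graph containing an odd cycle $e_1,\dots,e_m$. Orient this cycle, and let $u_j\in X$ be the unit vector along $H^{-1}b_{e_j}$. Then $\Pi_{\{e_j\}}=I-u_ju_j^*$, whose adjugate is $u_ju_j^*$. The product of these $m$ projectors is singular. Its adjugate has trace $\prod_j\langle u_j,u_{j+1}\rangle_H$, with indices taken cyclically. Each factor is negative and $m$ is odd, so the product is an $(n-2)$-reversal. ∎

**Proposition 2.5.** *Fix $a^\circ\in\mathcal A$, and let $\sigma_1\le\sigma_2\le\cdots$ be the negatives of the real parts of the eigenvalues of $M(a^\circ)$. For every*
$$\rho<\min\Big\{\frac\mu\varepsilon,\ \frac{\sigma_1+\dots+\sigma_k}{k}\Big\}$$
*there is a periodic, piecewise constant schedule with values in $\{0,c\}^{\mathcal E}\cup\{a^\circ\}$ whose rate exceeds $\rho$.*

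*Proof.* The rate of a periodic schedule is determined by the eigenvalues of its period map. By Proposition 2.3 it suffices to treat the active block. Its size $d$ is at least $n-1\ge k$, since it carries all zero eigenvalues of $M(0)$. Passing to this block can only increase each $\sigma_j$, so let $\sigma_j$ now refer to it.

Let $S$ be the set of active blocks of the transition matrices produced by finite schedules of the stated type. It is a path-connected semigroup of invertible matrices containing $I$.

By Proposition 2.1, the closure $\bar S$ contains the active block of $E\Pi_{F_1}\cdots\Pi_{F_m}E'$. The other diagonal blocks of this matrix vanish, because they are limits of exponentially stable flows. Hence the active block has the same nonzero eigenvalues as $\Pi_{F_1}\cdots\Pi_{F_m}$, and no larger rank. By Proposition 2.4, $\bar S$ contains an $r$-reversal for each $1\le r<k$.

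*Step 1: a diagonal interior point.* Fix $\zeta>0$. We find $D\in\operatorname{int}S$, produced in some time $\tau$, with eigenvalues $\delta_1>\dots>\delta_d>0$ such that
$$-\tau^{-1}\log\delta_j>\sigma_j-\zeta\quad\text{for all }j.\tag{6}$$
By (F2), $S$ contains a nonempty open set $U$ of matrices produced by holding $a^\circ$ for unit time and then switching for time at most $\theta$. For small $\theta$, these matrices are uniformly close to the active block of $e^{M(a^\circ)}$.

The set $U$ contains a matrix with distinct eigenvalues whose arguments are rational multiples of $\pi$. Some $q$-th power of it is diagonalizable with positive eigenvalues, and lies in the open set of $q$-fold products from $U$. A small perturbation separates the eigenvalues and gives $D$. From now on, use a basis in which $D=\operatorname{diag}(\delta_j)$, and let $\Delta_j$ denote the leading principal minors.

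*Step 2: a vanishing minor.* Fix $1\le r<k$, and suppose $\Delta_r$ has no zero on $S$. By connectedness it is positive on $S$, hence nonnegative on $\bar S$.

Let $R\in\bar S$ be an $r$-reversal. The matrix $\wedge^rR$ has rank one and trace $-\beta<0$, so $\wedge^r(R^2)=-\beta\wedge^rR$. Thus
$$\Delta_r(gR^2g')=-\beta\,\Delta_r(gRg')\qquad(g,g'\in S).$$
Both minors are nonnegative, so both vanish. Since $S$ has interior points, the polynomial $\Delta_r(gRg')$ vanishes identically in $(g,g')$. This contradicts $\operatorname{rank}R=r$. So $\Delta_r$ has a zero in $S$, and multiplication by $D$ gives a zero in $\operatorname{int}S$.

The set $\{\Delta_r=0\}$ has a polynomial parametrization: factor the leading block through $\mathbb R^{r-1}$ and leave the other entries free. The product $\prod_{j\ne r}\Delta_j$ is a nonzero polynomial in the parameters, as the permutation matrix of the transposition $(r\ \,r{+}1)$ shows. Hence some $g\in\operatorname{int}S$ has $\Delta_r(g)=0$ and all other leading minors nonzero. In its decomposition $g=g_-wg_+$ from (F3), the permutation underlying $w$ must be $(r\ \,r{+}1)$.

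*Step 3: an exact exchange.* Write
$$D^NgD^N=\alpha_N\,(D^NwD^N)\,\beta_N,\qquad\alpha_N=D^Ng_-D^{-N},\quad\beta_N=D^{-N}g_+D^N.$$
Since the $\delta_j$ decrease strictly, $\alpha_N,\beta_N\to I$. Since $D$ is an interior point, $D\alpha_N^{-1}$ and $\beta_N^{-1}D$ lie in $S$ for large $N$. Multiplying by them gives $D^{N+1}wD^{N+1}\in S$. This is a monomial matrix that exchanges the axes $r$ and $r+1$.

*Step 4: averaging.* The product $Q\in S$ of these matrices for $r=1,\dots,k-1$ permutes the first $k$ axes cyclically and preserves each of the others. If $k=1$, take $Q=I$. Let $T_Q$ be a time in which $Q$ is produced.

The matrix $QD^N$ is produced in time $T_Q+N\tau$. Its spectral radius is at most $C(\delta_1\cdots\delta_k)^{N/k}$, with $C$ independent of $N$. Repeat this schedule periodically. By (6), for large $N$ its rate on the active block exceeds $(\sigma_1+\dots+\sigma_k)/k-\zeta$. ∎

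### 2.6 Accelerated convergence

**Theorem 2.6.** *Under Assumptions 1 and 2, for every connected graph and every budget,*
$$\rho_0=\rho^*=\max_{a\in\mathcal A}\frac1k\sum_{j=2}^{k+1}\lambda_j\big(H^{-1}L(a)\big).$$
*If $H=I$, then $\rho_\varepsilon=\min\{\rho^*,1/\varepsilon\}$ for every $\varepsilon>0$. In both cases, periodic piecewise constant schedules approach the optimum.*

*Proof.* Proposition 2.2 gives $\rho_0\le\rho^*$. For $\varepsilon=0$ one has $\sigma_j=\lambda_{j+1}(H^{-1}L(a^\circ))$. Proposition 2.5, applied at a maximizer $a^\circ$, gives the reverse inequality.

If $H=I$ and $\varepsilon>0$, put $z=x+v$. Then (3) becomes $\dot z=-z/\varepsilon$ and $\dot v=-Lv+Lz$. This system is block triangular, and its second diagonal block is the system for $\varepsilon=0$. Its rate is at most the smaller of the two block rates, with equality for periodic schedules. ∎

The next theorem allows unequal curvatures together with any time constant.

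**Theorem 2.7.** *Let Assumption 1 hold, let $\varepsilon\ge0$, and let*
$$\rho<\min\Big\{\frac{\mu}{4\varepsilon},\ \frac1{2(\kappa+\varepsilon)}\Big\}.$$

*(a) If Assumption 2 holds and $\mathcal G$ has a vertex of degree at least three, some periodic schedule with weights in $\{0,1\}$ has rate above $\rho$.*

*(b) Let $l\ge2$ and allow matrix weights, so that $L=\sum_eb_eb_e^T\otimes a_e$ with $0\preceq a_e\preceq I_l$. Then on every connected graph, and without Assumption 2, some periodic schedule has rate above $\rho$.*

*Proof.* (a) A minimal edge cover of $\mathcal G$ is a union of $s\le n/2$ disjoint stars. Let $a^\circ$ be its indicator. Every nonzero eigenvalue of $L=L(a^\circ)$ is at least $1$. By Proposition 2.1, $M(a^\circ)$ has the eigenvalue $0$ with multiplicity $s-1\le k/2$, and its other eigenvalues have negative real part.

Each other eigenvalue $p$ satisfies
$$\big(\varepsilon p^2I+p(H+\varepsilon L)+L\big)x=0$$
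for some $x\ne0$. If $p$ is not real, taking the inner product with $x$ gives a real quadratic equation for $p$, whence $\operatorname{Re}p\le-\mu/(2\varepsilon)$.

Suppose $p=-\sigma$ with $0<\sigma<\mu/\varepsilon$, and put $H'=H-\varepsilon\sigma I$, so that $0\prec H'\preceq\kappa I$. Then $(1-\varepsilon\sigma)Lx=\sigma H'x$. Hence $x$ is $H'$-orthogonal to $\ker L$, and
$$0<x^TH'x\le\kappa\operatorname{dist}(x,\ker L)^2\le\kappa\,x^TLx .$$
It follows that $1-\varepsilon\sigma\le\kappa\sigma$.

Thus at least half of $\sigma_1,\dots,\sigma_k$ are at least $\min\{\mu/(2\varepsilon),1/(\kappa+\varepsilon)\}$. Apply Proposition 2.5 with $c=1$.

(b) Put $k=\dim X=(n-1)l$. Proposition 2.1 and the eigenvalue estimate above remain valid, and the zero eigenvalue has multiplicity $(s-1)l\le k/2$. The proof of Proposition 2.5 applies, with all admissible matrix weights as switching values, once Propositions 2.3 and 2.4 are checked.

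For Proposition 2.3, use the rank-one weights $a_e=zz^T$ with $\|z\|=1$. Formula (5) holds with $b_e\otimes z$ in place of $b_e$. The trace of a product is nonzero for adjacent edges with the same $z$, and for one edge with two nearby vectors $z$. The sphere is connected, so there is again a single active block, and the rest of the proof is unchanged.

For Proposition 2.4, note that the vectors $H^{-1}(b_e\otimes z)$ span $X$. Proposition 2.1 supplies the projector onto the orthogonal complement of any finite set of them. Choose a plane $Y$ of such vectors with $e$ fixed. Let $U$ be spanned by $k-r-1$ further ones, independent modulo $Y$. Then $W=(U+Y)^\perp$ has dimension $r-1$.

For $0\ne y\in Y$ one has $(U+\mathbb Ry)^\perp=W\oplus\mathbb Rw$, and $\mathbb Rw$ ranges over all lines in the plane $U^\perp\cap W^\perp$. Three vectors $w$ at mutual angles $2\pi/3$ give an $r$-reversal as before. ∎

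### 2.7 Robustness analysis

The schedules above depend on $H$. This subsection determines how much acceleration can be guaranteed over a whole range of curvatures. Weights are scalar, and $\mu<\kappa$.

A *weight law* is any rule that assigns a schedule to each problem instance. This includes every adaptive law that respects the budget, whether local or centralized. Consider the separable quadratic instances
$$f_i(x_i)=\tfrac12\sum_{j=1}^lh_{ij}(x_{ij}-x_{ij}^0)^2,\qquad h_{ij}\in[\mu,\kappa],\qquad x(0)=x^0,\quad v(0)=0.\tag{7}$$
A law *guarantees* the rate $\rho>0$ if
$$\|x(t)-x^*\|\le Ce^{-\rho t}\|x^0-x^*\|$$
on all instances (7), with $C$ independent of the instance and of $l$. Put
$$\lambda^*=\max_{a\in\mathcal A}\lambda_2(L(a)),\qquad\Lambda=\max_{a\in\mathcal A}\lambda_n(L(a)).$$
For $\varepsilon=0$, the best guarantee of constant weights is $\lambda^*/\kappa$. Indeed, in each coordinate $\lambda_2(H^{-1}L)\ge\lambda_2(L)/\kappa$, with equality when $H=\kappa I$.

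**Theorem 2.8.** *If $\varepsilon=0$, every rate guaranteed by a weight law satisfies*
$$\rho\le K(\mu/\kappa)\,\frac{\lambda^*}{\kappa}.$$
*If $\varepsilon>0$, let $\eta>0$ solve $\eta^4=\varepsilon\Lambda(1+\eta^2)$, and suppose $\eta^2<\mu$. Then the same bound holds with $\mu'=(\sqrt\mu-\eta)^2$ and $\kappa'=(\sqrt\kappa-\eta)^2$ in place of $\mu$ and $\kappa$.*

*Proof.* Put $\eta=0$ if $\varepsilon=0$, and let $\chi=\mu'/\kappa'$. Fix a schedule and a time $T$. Consider (3) with $l=1$ and $H=hI$, where $h$ is complex and $\operatorname{Re}h>0$. Put $z=hx+v$, and start from $z(0)=0$. Then $v(T)=F(h)v(0)$, where $F(h)$ is an operator on $\mathbf 1^\perp$ that is holomorphic in $h$.

If $\varepsilon=0$, then $\dot v=-Lv/h$, so $\|F(h)\|\le1$. If $\varepsilon>0$, put $w=Lx$, so that $\dot z=-hz/\varepsilon+(1-h)w$. Since $\|w\|^2\le\Lambda\bar x^TLx$,
$$\frac12\frac d{dt}\Big(\|v\|^2+\frac{\|z\|^2}{1+|h|}\Big)\le2\|z\|\|w\|-\operatorname{Re}h\,\Big(\frac{\|w\|^2}\Lambda+\frac{\|z\|^2}{\varepsilon(1+|h|)}\Big).$$
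Thus $\|F(h)\|\le1$ whenever $(\operatorname{Re}h)^2\ge\varepsilon\Lambda(1+|h|)$.

For $\operatorname{Re}s>0$, the number $h(s)=(\sqrt{\kappa'/s}+\eta)^2$ satisfies this condition, because $\operatorname{Re}h\ge\eta|h|^{1/2}$ and $|h|\ge\eta^2$. Therefore $G(s)=F(h(s))$ is a holomorphic contraction on the right half-plane. The segment $\Sigma=[1,1/\chi]$ corresponds to $h\in[\mu,\kappa]$.

For large real $h$, the equation for $z$ gives $\|z\|\le\varepsilon\Lambda\|v(0)\|/h$. Since $\dot v=L(z-v)/h$,
$$G(s)=I-\frac s{\kappa'}\int_0^TL\,dt+o(s)\qquad(s\downarrow0).$$
Hence $\|G(s)\|\ge1-s\lambda^*T/\kappa'+o(s)$. Comparing with (F4) as $s\downarrow0$ yields
$$\max_\Sigma\|G\|\ge\exp\big(-K(\chi)\lambda^*T/\kappa'\big).\tag{8}$$

Now let a law guarantee $\rho$. Choose $N=O(T)$ with $\vartheta^N\le e^{-\rho T}$ in (F5). Form an instance (7) with $l=N(n-1)$ coordinates, one for each node $s_j$ and each vector of an orthonormal basis of $\mathbf 1^\perp$. In that coordinate, all agents have curvature $h(s_j)$ and $x^0$ is the basis vector. Define $G$ from the schedule that the law assigns to this instance.

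Here $x^*=0$ and $\|x(t)\|\le C\sqrt l\,e^{-\rho t}$. Since $\dot v=Lx$, the multiplier converges. Integrating the primal equation over $[t,t+1]$ shows that its limit is $v^*$. Thus
$$\mu\max_j\|G(s_j)\|\le\|v(T)-v^*\|\le\Lambda C\sqrt l\,e^{-\rho T}/\rho .$$
By (F5), the left side of (8) is $O(T^{3/2}e^{-\rho T})$. Letting $T\to\infty$ proves the bound. ∎

A *double star* consists of two adjacent hubs, each carrying $N$ leaves.

**Theorem 2.9.** *Let $\varepsilon=0$ and $0<K'<K(\mu/\kappa)$. There is a double star, with budget $[0,1]^{\mathcal E}$, on which a single periodic $0/1$ schedule guarantees the rate $K'\lambda^*/\kappa$.*

*Proof.* Rescale time so that $\kappa=1$, and put $\chi=\mu$. The coordinates decouple, so take $l=1$. All transition maps are contractions in the $H$-norm. All estimates below are uniform in $H$.

*Step 1: choice of durations.* In (F4) one has $\int2t^{-1}d\nu(t)=\omega'(0)=1/K(\chi)$. Approximate $\nu$ weakly by $J$ equal point masses at $t_1,\dots,t_J\in\Sigma$. The kernel is nonnegative and lower semicontinuous, so the minimum on $\Sigma$ of the approximating potential has lower limit at least $1$. With $\tau_j=1/t_j$ and $J$ large,
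$$\beta:=\max_{s\in\Sigma}\prod_{j=1}^J\Big|\frac{1-\tau_js}{1+\tau_js}\Big|<\exp\Big(-2K'\sum_j\tau_j\Big).\tag{9}$$

*Step 2: an ideal counter-current exchanger.* Fix $\tau>0$ and $s_1,s_2\in\Sigma$. Take $p$ left packets with a common value and $p$ right packets with a common value. A *contact* replaces a left and a right value $(x,y)$ by
$$\big(x-s_1\theta(x-y),\ y+s_2\theta(x-y)\big),\qquad\theta=\frac{1-e^{-(s_1+s_2)\tau/m}}{s_1+s_2}.$$
Bring left packet $i$ into contact with right packet $i'$ whenever $1\le i'-i\le m$, in lexicographic order. Left packets meet the offsets $r=i'-i$ in increasing order, and right packets meet them in decreasing order.

Consider a stationary profile in which offset $r$ maps $(X_{r-1},Y_r)$ to $(X_r,Y_{r-1})$. With $q_r=\theta(X_{r-1}-Y_r)$ and $d_r=X_r-Y_r$, it is determined by
$$d_{r-1}=(\theta^{-1}-s_2)q_r,\qquad d_r=(\theta^{-1}-s_1)q_r .$$
Put $q=\sum_rq_r$. The incoming difference is $X_0-Y_m=d_0+s_2q$, and the outgoing difference is $X_m-Y_0=d_0-s_1q$. As $m\to\infty$, one has $q/d_0\to\int_0^\tau e^{-(s_1-s_2)t}dt$. The ratio of outgoing to incoming difference therefore tends to
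$$\frac{\sinh(u(1-\tau s))}{\sinh(u(1+\tau s))},\qquad u=\tfrac12\log\frac{s_1}{s_2},\qquad s=\frac{s_1-s_2}{2u}\in\Sigma,$$
interpreted by continuity when $s_1=s_2$. Since $\sinh t/t$ increases for $t>0$, its modulus is at most $|1-\tau s|/(1+\tau s)$. The logarithmic mean $s$ does not depend on $\tau$.

If the first $m$ right packets were started at their profile values, every contact would follow the profile. All but $m$ packets would then end at $X_m$ or $Y_0$. Contacts are contractions, so the actual ratio for the difference of the two side averages has the same limit as $p\to\infty$ and then $m\to\infty$.

*Step 3: realization on the graph.* Let $N=pB$, and split the leaves of each hub into $p$ packets of size $B$. Let $1/s_1$ and $1/s_2$ be the mean leaf curvatures on the two sides. Call the splitting *balanced* if every packet's mean curvature is within $B^{-1/3}$ of that of its side.

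To perform a contact, switch on the hub-to-hub edge and the edges of the two packets for time $B\tau/m$. On this smaller double star, $\lambda_3(H^{-1}L)\ge1$, since this already holds without the hub-to-hub edge. A test vector constant on each side gives $\lambda:=\lambda_2(H^{-1}L)=O(1/B)$.

The corresponding eigenvector satisfies $\phi_i=\phi_{\rm hub}/(1-\lambda h_i)$ at each leaf. It is thus constant on each side up to relative error $O(1/B)$. Summing the eigenvalue equation over each side gives $B\lambda=s_1+s_2+o(1)$ for balanced splittings. The hubs carry a vanishing share of the $H$-norm of this eigenvector and of the constant vector. Hence, up to $o(1)$ in operator norm as $B\to\infty$, the transition map averages each of the two packets, applies the ideal contact, and sets the hubs to zero.

A *mixing phase* switches on only the leaf edges, for time $\sqrt N$. It averages each side up to an error $e^{-\sqrt N}$. A *block* consists of the exchangers for $\tau_1,\dots,\tau_J$, with a mixing phase before and after each. It lasts at most $N(\sum_j\tau_j+o(1))$. Choose $m$, then $p$, then $B$ large. For a balanced splitting, the norm of the block on $X$ is then at most $\beta+o(1)$.

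*Step 4: unknown curvatures.* Let one period contain one block for every splitting. For any $H$, Chebyshev's inequality shows that the fraction of unbalanced splittings is at most $2pB^{-1/3}$. Their blocks are still contractions. By (9), the guaranteed rate is at least
$$(1-o(1))\frac{\log(1/\beta)}{N\sum_j\tau_j}>\frac{2K'}N .$$
Finally, the test vector equal to $\pm1$ on the two sides gives $\lambda^*\le2/(N+1)$. ∎

Robustness is measured in [1] by an $L_2$-gain. Let $\varepsilon=0$, start at the saddle point, and perturb the dual equation to $\dot v=Lx+u$ with $\sum_iu_i=0$. The output is the disagreement $y_i=x_i-\frac1n\sum_qx_q$.

**Proposition 2.10.** *The best constant weights have $L_2$-gain at most $1/\lambda^*$ from $u$ to $y$. If $l\ge n-1$, no adaptive law within the budget has gain below $1/\lambda^*$.*

*Proof.* Let $f^\star$ be the convex conjugate of $f$. The storage function $V=f^\star(-v)-f^\star(-v^*)$ satisfies
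$$V\ge\frac{\|v-v^*\|^2}{2\kappa},\qquad\dot V=-x^TLx-y^Tu.$$
For the best constant weights $x^TLx\ge\lambda^*\|y\|^2$, and integration gives the first claim.

By the minimax theorem, there is a positive semidefinite $Y$ on $\mathbf 1^\perp$ with trace one and $\operatorname{tr}(YL(a))\le\lambda^*$ for all $a\in\mathcal A$. Factoring $Y$ gives a unit vector $u\in\mathbb R^{ln}$ with $\sum_iu_i=0$ and $u^TLu\le\lambda^*$ for all admissible weights.

Apply this input on $[0,T]$. If the gain is $\gamma$, then $V(T)+\int_0^Tx^TLx\,dt\le\gamma T$. By the Cauchy–Schwarz inequality,
$$T=u^T(v(T)-v^*)-\int_0^Tu^TLx\,dt\le\sqrt{2\kappa\gamma T}+T\sqrt{\lambda^*\gamma}.$$
Letting $T\to\infty$ gives $\gamma\ge1/\lambda^*$. ∎

## 3 Applications and Examples

### 3.1 Distributed averaging

Take $H=I$, $\varepsilon=0$ and weights in $[0,1]$. The maximum in (4) is attained at unit weights. On a graph with a vertex of degree at least three, Theorem 2.6 gives
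$$\rho^*=\frac{2|\mathcal E|}{n-1}\quad\text{(not bipartite)},\qquad\rho^*=\frac{2|\mathcal E|-\lambda_n}{n-2}\quad\text{(bipartite)}.$$
Relative to the fully coupled network, the schedules only switch links off.

| Graph | Best constant weights | Supremum over schedules |
|---|---|---|
| Path | $2-2\cos(\pi/n)$ | the same |
| Cycle | $2-2\cos(2\pi/n)$ | the same |
| Star, $n\ge4$ | $1$ | the same |
| Path with one forked end | $O(n^{-2})$ | $2-O(1/n)$ |
| $N\times N$ grid, $N\ge3$ | $2-2\cos(\pi/N)$ | $4-O(1/N)$ |
| Two $N$-cliques joined by an edge, $N\ge3$ | at most $2/N$ | $(2N^2-2N+2)/(2N-1)$ |

Under the total budget $\sum_ea_e\le1$, every non-bipartite graph other than a cycle has $\rho^*=2/(n-1)$. This is also the optimal rate of the complete graph.

### 3.2 Distributed Least Squares

Let $f_i(x_i)=\frac12\|A_ix_i-y_i\|^2$, with $l\ge2$ and $\mu I\preceq A_i^TA_i\preceq\kappa I$, and let $\varepsilon=1$. By Theorem 2.7(b), on any connected graph, periodic matrix weights of norm at most one give global exponential convergence at any rate below $\min\{\mu/4,\,1/(2\kappa+2)\}$.

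### 3.3 The price of robustness

For $\varepsilon=0$, Theorems 2.8 and 2.9 give the largest guaranteed speed-up over all graphs.

| $\mu/\kappa$ | $\to0$ | $0.5$ | $0.9$ | $0.99$ | $1-\delta$, $\delta\to0$ |
|---|---|---|---|---|---|
| $K(\mu/\kappa)$ | $\pi/2$ | $1.69$ | $2.28$ | $3.36$ | $\frac12\log(8/\delta)+o(1)$ |

On the $N\times N$ grid with weights in $[0,1]$ and $\kappa=1$, a guaranteed rate of order one therefore requires $1-\mu\le e^{-c'N^2}$ for some $c'>0$.

## 4 Conclusions

At a fixed coupling budget, the algebraic connectivity is not in general the limit on the convergence rate. For instantaneous primal response and isotropic local Hessians, the exact limit is a mean of Laplacian eigenvalues, and the number of eigenvalues in the mean depends only on whether the graph is a path, a cycle, another bipartite graph, or none of these. The trade-off with robustness suggested in [1] also takes an exact form: for instantaneous primal response and guarantees uniform in curvature and dimension, the largest possible speed-up is $K(\mu/\kappa)$.

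Three questions remain open. The first is to bound the period and the transient of near-optimal schedules. The second is to find the exact optimum for $\varepsilon>0$ and general curvatures. The third is to treat anisotropic Hessians with scalar weights.
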